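# Sharp Complexity Bounds for Homotopy Methods in Biobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hillermeier's homotopy method moves along the manifold of Pareto candidates and reaches efficient points that minimize no weighted sum. We determine the worst-case cost of this generality. Consider two objectives and an arc of candidates along which the Jacobian of the optimality system has smallest singular value at least $\sigma$. Assume that the first three derivatives of the data, the multipliers of the individual objectives, and the change of the objectives between the ends are bounded. Then the optimal number of evaluations for following the arc, uniformly in the dimension, is of order $\sigma^{-4}$ if its points are locally efficient. It is of order $\sigma^{-3}\sqrt{\log(1/\sigma)}$ if they are globally efficient and equality constraints are allowed. For minimizers of weighted sums, the order is $\sigma^{-2}$. One predictor-corrector scheme attains all three orders. The lower bounds hold for all randomized algorithms that use local information. With three or more objectives, exponentially many evaluations in the number of variables can be necessary, even for constant $\sigma$.

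**Key Words.** Multiobjective optimization, homotopy methods, rank condition, oracle complexity, lower bounds.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R^k$ and $h:\mathbb R^n\to\mathbb R^m$ be of class $C^3$, where $m=0$ is allowed, and consider

$$\text{(MOP)}\qquad \min\{f(x)\mid h(x)=0\}.$$

A feasible point $\tilde x$ dominates $x$ if $f(\tilde x)\le f(x)$ componentwise and $f(\tilde x)\neq f(x)$. A feasible point is globally efficient if no feasible point dominates it, and locally efficient if no nearby one does. Write $g_\alpha=\sum_i\alpha_if_i$. The set $M$ of Pareto candidates consists of the zeros, with all $\alpha_i>0$, of

$$F(x,\lambda,\alpha)=\Big(\nabla g_\alpha(x)+h'(x)^T\lambda,\ \ h(x),\ \ \sum_i\alpha_i-1\Big).$$

Hillermeier (Ref. 1) characterized the points where $F'$ has full rank, so that $M$ is locally a manifold, and explored this manifold by predictor-corrector steps. As an advantage over the earlier approach of Ref. 2, he emphasized that his method passes from minimizers to saddle points of $g_\alpha$ and thus produces efficient points of every type. We ask how much work this can take under a quantitative rank condition, and whether another method could do better.

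**Definition 1.1.** Let $0<\sigma\le1/2$. A compact embedded $C^2$ arc $\Gamma\subset M$ is called *$\sigma$-regular* if the following conditions hold.

- (A1) The derivatives of $f$ and $h$ of orders 1, 2, 3 have Euclidean operator norm at most 1 within distance 1 of the $x$-projection of $\Gamma$. The values of $f$ at the two ends differ by at most 1 in norm.
- (A2) On $\Gamma$, the smallest singular value $\sigma_{\min}(F')$ is at least $\sigma$.
- (A3) On $\Gamma$, the least-squares multipliers $\mu_i=(h'h'^T)^{-1}h'\nabla f_i$ satisfy $|\mu_i|\le1$.

Condition (A2) implies $\sigma_{\min}(h')\ge\sigma$. It also ensures that the rank test in Step 4 of Hillermeier's algorithm is passed for every threshold below $\sigma$. Condition (A3) is void without constraints, and it gives $|\lambda|\le 1$ because $\lambda=-\sum\alpha_i\mu_i$. The rank condition is imposed only on $\Gamma$.

**Definition 1.2.** An arc is of type (W) if, at each of its points, $x$ is a local minimizer of $g_\alpha$ subject to $h=0$. It is of type (G) if each $x$ is globally efficient, and of type (L) if each $x$ is locally efficient.

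Arcs of type (W) or (G) are also of type (L).

**Definition 1.3.** An *algorithm*, possibly randomized, receives $\sigma$, the initial point of $\Gamma$, and the tangent there. A query at $x$ returns the germs of $f$ and $h$ at $x$, and in particular all existing derivatives. The algorithm *reaches the end* if it queries a point within distance $\sigma$ of the final $x$. The *cost* of a class of arcs is the least number of queries within which some algorithm reaches the end of each arc in the class with probability at least $1/2$.

For $k=2$ and unrestricted $n$ and $m$, Theorem 4.1 gives the following orders for $\sigma$-regular arcs as $\sigma\to0$. Each is sharp up to absolute constants.

| Type | Supremum of the length | Cost |
|---|---|---|
| (W) | $\sigma^{-1}$ | $\sigma^{-2}$ |
| (G) | $\sigma^{-2}\sqrt{\log(1/\sigma)}$ | $\sigma^{-3}\sqrt{\log(1/\sigma)}$ |
| (L) | $\sigma^{-3}$ | $\sigma^{-4}$ |

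The first row is elementary and serves for comparison. The lower bounds use no constraint for (W) and (L), and one constraint for (G). For $k\ge3$, Theorem 4.2 shows that no bound independent of $n$ exists once $\sigma$ is below a constant depending on $k$.

Later work on Pareto continuation has refined the method (Ref. 3), described the boundary of the candidate set (Ref. 4), and continued through singularities of the weights (Ref. 5). The closest complexity result known to us is that of Bergou, Diouane, and Kungurtsev (Ref. 6). It is an upper bound for strongly convex objectives, for which all arcs are of type (W). Bounds for general homotopies, such as Shub's (Ref. 7), are expressed through a weighted length of the path. Here that length is the quantity to be determined. We know of no earlier sharp bounds for types (G) and (L).

Three tools are borrowed. The predictor-corrector analysis is standard (Ref. 8). Concealing a long path, which an algorithm can uncover only piece by piece, follows the ideas of Refs. 9–10. The upper bound for type (G) uses the theorem of Dorronsoro and Jones on affine approximation of Lipschitz functions (Refs. 11–12).

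Section 2 bounds the length of efficient arcs. Section 3 relates length to cost, in both directions. Section 4 constructs the extremal problems.

## 2. Length of Efficient Arcs

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants are independent of $\sigma$, $n$, $m$, and of the scale $\varepsilon$ introduced later. They may depend on $k$.

**2.1. Quantitative Rank Condition.** Let $H$ be the Hessian of $g_\alpha+\lambda^Th$ with respect to $(x,\lambda)$. For vectors $v=(v_x,v_\lambda)$, put

$$\kappa=\min_{|v|=1}\big(|Hv|+|f'v_x|\big).$$

The next lemma is a quantitative counterpart of Theorem 2.3 in Ref. 1.

**Lemma 2.1.** At a point of $M$ with $|\lambda|\le1$, we have $\min\{\kappa,1\}\lesssim\sigma_{\min}(F')\le\kappa$. If $k=2$, replacing $|f'v_x|$ by $|\nabla(f_1-f_2)\cdot v_x|$ changes $\kappa$ by at most a constant factor.

**Proof.** We have $F'^T(v,a)=(Hv,\ f'v_x+a\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$. Taking $a=0$ gives the upper bound. Since $h'v_x$ is a block of $Hv$,

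$$|\alpha^Tf'v_x|=|\lambda^Th'v_x|\le|Hv|.$$

With $r=|F'^T(v,a)|$, it follows that $|a|\le2r$, then $|f'v_x|\lesssim r$, and so $\kappa|v|\lesssim r$. For $k=2$, the entries of $f'v_x$ are combinations of $\alpha^Tf'v_x$ and $\nabla(f_1-f_2)\cdot v_x$ with bounded coefficients. □

Whenever $k=2$, we use the coordinates

$$\phi=\frac{f_1+f_2}{2},\qquad z=\frac{f_1-f_2}{4},\qquad t=2(\alpha_1-\alpha_2)\in(-2,2).$$

Then $g_\alpha=\phi+tz$, and the candidates are the zeros of

$$\bar F(x,\lambda,t)=\nabla_{(x,\lambda)}(\phi+tz+\lambda^Th).$$

Its Jacobian is $\bar F'=(H\ \ w)$, where $w=(\nabla z,0)$.

In the rest of this section, $k=2$ and $\Gamma$ is $\sigma$-regular of type (L). Near $\Gamma$, the matrix $\bar F'$ and its derivative are bounded by constants. On $\Gamma$, Lemma 2.1 gives

$$|Hv|+|w\cdot v|\gtrsim\sigma|v|. \tag{1}$$

Parametrize $\Gamma$ by arclength $s\in[0,\Lambda]$ in $(x,\lambda,t)$-space, and let $(u,t')$ be the unit tangent. Along the arc,

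$$Hu+t'w=0,\qquad z'=w\cdot u,\qquad \phi'=-tz'. \tag{2}$$

Differentiating $\bar F'\Gamma'=0$, and using that $\Gamma''$ is orthogonal to $\ker\bar F'$, gives

$$|\Gamma''|\lesssim\sigma^{-1}. \tag{3}$$

Decompose $\nabla z=\beta e+h'^T\mu$, where $e\in\ker h'$ is a unit vector and $0\le\beta\le1$. If $\ker h'=\{0\}$, put $\beta=0$. By (A3), $|\mu|\le1$. The vector $\tilde u=u+t'(0,\mu)$ satisfies $H\tilde u=-t'(\beta e,0)$ and $w\cdot\tilde u=z'$. Hence (1) implies

$$1\lesssim|t'|+\sigma^{-1}\big(\beta|t'|+|z'|\big). \tag{4}$$

Suppose that $\beta=0$ at some point $(x,\lambda,t_0)$ of $\Gamma$. Then the line $t\mapsto(x,\lambda-(t-t_0)\mu,t)$ consists of zeros of $\bar F$. By the implicit function theorem, its intersection with $\Gamma$ is open and closed in $\Gamma$. Thus $\Gamma$ is a segment and $\Lambda\lesssim1$. All length bounds below hold in this case, so we assume from now on that $\beta>0$ on $\Gamma$.

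**2.2. Locally Efficient Arcs.**

**Lemma 2.2.** The arc can be oriented so that $z'\ge0$ everywhere and $t'\ge0$ wherever $z'=0$. If it is of type (W), then $t'\le0$ everywhere in this orientation.

**Proof.** Let $A$ be the $x$-block of $H$. Let $d_1$ and $d_2$ be the determinants, in orthonormal bases, of its restrictions to $\ker h'$ and to $\ker h'\cap\nabla z^\perp$. An empty determinant is 1. For a matrix $B$ of full row rank $j$,

$$\det\begin{pmatrix}A&B^T\\B&0\end{pmatrix}=(-1)^j\det(BB^T)\det(A|_{\ker B}).$$

Appending a row $y^T$ to $\bar F'$ gives a matrix with determinant $D(s)\,y\cdot\Gamma'(s)$, where $D$ is continuous and never zero. Orient the arc so that $(-1)^{m+1}D>0$. The choices $y=(w,0)$ and $y=(0,1)$ show that $z'$ has the sign of $d_2$ and that $t'$ has the sign of $-d_1$.

A locally efficient point locally minimizes $\phi$ when $h$ and $z$ are held fixed. The gradients of these constraints are independent, since $\beta>0$. Hence $A$ is positive semidefinite on the smaller subspace, and $d_2\ge0$. If $d_2=0$, interlacing shows that the two lowest eigenvalues on $\ker h'$ satisfy $\nu_1\le0\le\nu_2$, so $d_1\le0$. For type (W), we have $d_1\ge0$. □

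We keep this orientation. Then $\int|z'|\,ds\le1$ by (A1), and it remains to control the oscillation of the weight.

**Lemma 2.3.** We have $\int_0^\Lambda|t'|\,ds\lesssim\sigma^{-2}$.

**Proof.** Put $\delta=c\sigma$ with $c$ small, and let $|s_1-s_2|\le\delta$. Let $(\bar u,\bar t,\bar z)$ be a convex combination of the values of $(u,t',z')$ at $s_1$ and $s_2$. By (3), $|(\bar u,\bar t)|\ge1/2$. By (2),

$$|H(s_1)\bar u|+|w(s_1)\cdot\bar u|\lesssim|\bar t|+\bar z+\delta.$$

For small $c$, (1) therefore gives a constant $c_1>0$ such that

$$|\bar t|+\bar z\ge2c_1\sigma. \tag{5}$$

Define

$$E_0=\{z'\ge c_1\sigma\},\qquad E_\pm=\{z'<c_1\sigma,\ \pm t'>0\}.$$

By (5), these sets cover $[0,\Lambda]$. Moreover, $E_+$ and $E_-$ are at distance at least $\delta$, since otherwise a combination with $\bar t=0$ would violate (5).

The measure of $E_0$ is $O(\sigma^{-1})$, so it has $O(\sigma^{-2})$ components of length at least $\delta$. Cut $[0,\Lambda]$ at their midpoints. Each resulting interval $I$ misses $E_+$ or $E_-$. Since $|t|<2$ and $|t'|\le1$, we get $\int_I|t'|\le4+2|I\cap E_0|$. Summation proves the lemma. □

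**Theorem 2.1.** Let $k=2$. A $\sigma$-regular arc of type (L) has length $O(\sigma^{-3})$. If it is of type (W), its length is $O(\sigma^{-1})$.

**Proof.** Integrate (4). Use Lemma 2.3 in the first case and the monotonicity of $t$ in the second. □

**2.3. Globally Efficient Arcs.** For a Lipschitz function $\Phi:\mathbb R\to\mathbb R$ and an interval $I$, put

$$\Omega(I)=|I|^{-1}\inf_{a\text{ affine}}\ \sup_{3I}|\Phi-a|,$$

where $3I$ is the concentric interval of triple length. The theorem of Dorronsoro and Jones (Refs. 11–12) states that, for each dyadic interval $I_0$,

$$\sum_{I\subset I_0\text{ dyadic}}\Omega(I)^2|I|\lesssim\operatorname{Lip}(\Phi)^2|I_0|. \tag{6}$$

**Theorem 2.2.** Let $k=2$. A $\sigma$-regular arc of type (G) has length $O\big(\sigma^{-2}\sqrt{\log(1/\sigma)}\big)$.

**Proof.** Let $I_\Gamma$ be the range of $z$ on the arc. By (2) and Lemma 2.2, $\phi=\Phi(z)$ along the arc for a 2-Lipschitz function $\Phi$ on $I_\Gamma$. Extend $\Phi$ by constants. By global efficiency, every feasible $\tilde x$ with $z(\tilde x)\in I_\Gamma$ satisfies $\phi(\tilde x)\ge\Phi(z(\tilde x))$.

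*Step 1.* We claim that there are constants $c_2,C>0$ such that, at each point of the arc with $\beta\ge b\ge\sigma$,

$$\Phi(z+\zeta)\le\Phi(z)-t\zeta+C\zeta^2/b^2\quad\text{if }|\zeta|\le c_2\sigma b,\ \ z+\zeta\in I_\Gamma. \tag{7}$$

Let $|\rho|\le c\sigma$ with $c$ small, and let $+$ denote the pseudoinverse. Since $\sigma_{\min}(h'(x))\ge\sigma$, the map

$$\nu\mapsto\nu-h'(x)^+h(x+\rho e+\nu)$$

is a contraction of the ball of radius $c\sigma$ in the range of $h'(x)^T$. It also preserves the ball of radius $|\rho|$. Its fixed point gives a continuous feasible curve $x(\rho)=x+\rho e+\nu(\rho)$ with $|\nu(\rho)|\le|\rho|$.

Taylor expansion of $z-\mu^Th$ and of the Lagrangian yields

$$z(x(\rho))=z(x)+\beta\rho+O(\rho^2),\qquad g_\alpha(x(\rho))=g_\alpha(x)+O(\rho^2).$$

For small $c$, the first error is at most $\beta|\rho|/2$. So each increment $\zeta$ with $|\zeta|\le c\sigma b/2$ is attained with $|\rho|\le2|\zeta|/b$. This proves (7).

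*Step 2.* Let $r$ be a power of 2 such that $b=r/(c_2\sigma)$ lies in $[\sigma,1]$. For a closed dyadic interval $I$ of length $r$, put

$$E=\{s\mid z(s)\in I,\ \beta(s)\ge b\}.$$

The function $t+2Cz/b^2$ is nondecreasing on $E$. To see this, take $s_1<s_2$ in $E$. If $z(s_1)=z(s_2)$, use Lemma 2.2. Otherwise, apply (7) from each point to the other and add, which gives

$$t(s_1)-t(s_2)\le2C\big(z(s_2)-z(s_1)\big)/b^2.$$

Interpolating linearly across the gaps of the compact set $E$ gives a monotone Lipschitz function with the same derivative almost everywhere on $E$. Therefore

$$\int_E|t'|\,ds\le\operatorname{osc}_Et+4Cr/b^2.$$

Suppose that $3I\subset I_\Gamma$, and let $-\tau$ be the slope of a best affine approximation of $\Phi$ on $3I$. Then (7) with $\zeta=\pm r$ shows that $|t-\tau|\le2\Omega(I)+Cr/b^2$ on $E$. Only $O(1)$ other intervals of length $r$ meet $I_\Gamma$, and for them we use $|t|<2$. Summing over the $O(1/r)$ intervals that meet $I_\Gamma$, we obtain

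$$b\int_{\{\beta\ge b\}}|t'|\,ds\lesssim b^{-1}+\sigma^{-1}\sum_{|I|=r}\Omega(I)|I|. \tag{8}$$

*Step 3.* There are $O(\log(1/\sigma))$ values of $b$ in Step 2, and

$$\beta\le2\sigma+2\sum_b b\,\mathbf 1_{\{\beta\ge b\}}.$$

The intervals occurring in (8), over all these scales, have total length $O(\log(1/\sigma))$. Lemma 2.3, (8), the Cauchy–Schwarz inequality, and (6) now give

$$\int\beta|t'|\,ds\lesssim\sigma^{-1}+\sigma^{-1}\Big(\sum_I|I|\Big)^{1/2}\Big(\sum_I\Omega(I)^2|I|\Big)^{1/2}\lesssim\sigma^{-1}\sqrt{\log(1/\sigma)}.$$

Integrating (4) and using Lemma 2.3 once more completes the proof. □

## 3. Cost of Homotopy Methods

**3.1. Predictor-Corrector Scheme.** We use the tangential predictor and orthogonal corrector of Ref. 1, with a fixed stepsize and a single simplified Newton step. Let $k=2$ and $\delta=c\sigma$. Let $p_0$ be the initial point and $q_{-1}$ the initial tangent. For $j=0,1,\dots$, proceed as follows.

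- Step 1. Find the unit vector $q_j\in\ker\bar F'(p_j)$ with $q_j\cdot q_{j-1}>0$.
- Step 2. Put $\tilde p_j=p_j+\delta q_j$.
- Step 3. Put $p_{j+1}=\tilde p_j-\bar F'(p_j)^+\bar F(\tilde p_j)$.

**Theorem 3.1.** If the constant $c$ is small enough, the scheme reaches the end of a $\sigma$-regular arc of length $\Lambda$ within $O(1+\Lambda/\sigma)$ queries.

**Proof.** Parametrize the arc from its initial point, and put $s_0=0$. Suppose that $|p_j-\Gamma(s_j)|\le\delta/10$ and $s_j+2\delta\le\Lambda$. Within distance $4\delta$ of $\Gamma(s_j)$, the Jacobian varies by $O(\delta)$ and has smallest singular value $\gtrsim\sigma$. Hence $q_j=\Gamma'(s)+O(c)$ for $|s-s_j|\le2\delta$, the sign being correct by induction.

Thus $e=\tilde p_j-\Gamma(s_j+\delta)$ has norm at most $\delta/5$, and $\bar F(\tilde p_j)=\bar F'(p_j)e+O(\delta^2)$. It follows that

$$p_{j+1}=\Gamma(s_j+\delta)+(q_j\cdot e)q_j+O(c\delta).$$

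With $s_{j+1}=s_j+\delta+q_j\cdot e$, we get $|p_{j+1}-\Gamma(s_{j+1})|\le\delta/10$ for small $c$. Each step advances by between $\delta/2$ and $2\delta$. When first $s_j+2\delta>\Lambda$, the iterate is within $3\delta\le\sigma$ of the end. □

**3.2. Lower Bounds from Long Arcs.** A long arc need not be expensive, since an algorithm might skip parts of it. A few extra variables prevent this.

**Definition 3.1.** Let $0<\varepsilon\le1$. A *model of scale $\varepsilon$ and size $S$* is a problem with an arc of candidates such that:

- (B1) the quantities in (A1) are $O(1)$, and all $\mu_i$ vanish on the arc;
- (B2) $\kappa\gtrsim\varepsilon$ on the arc;
- (B3) the first decision variable, from now on called $s$, runs from $0$ to $S$.

The implied constants must not depend on $\varepsilon$ or $S$.

Multiply $f$ and $h$ by a suitable common constant. By Lemma 2.1, the arc of a model then becomes $\sigma$-regular for all $\sigma\le c\varepsilon$. Its length is at least $S$.

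**Theorem 3.2.** Consider a model, an integer $N\ge1$, and $\sigma\le c\varepsilon$, where $c>0$ depends only on $k$ and the constants of the model. There is a random problem with $N$ more variables and the same number of constraints, together with a $\sigma$-regular arc, such that:

- (a) the arc has each of the types (W), (G), (L) that the model arc has;
- (b) an algorithm making $Q<S/(2\varepsilon)$ queries reaches the end with probability at most $Q4^{-N}$, even if it knows the model and hence the final value of $f$.

**Proof.** Here and below, fix a nondecreasing $C^3$ function $\chi$ such that

$$\chi=0\text{ on }(-\infty,0],\qquad\chi(r)+\chi(1-r)=1,\qquad\chi(r)=r^4\text{ for small }r>0.$$

Let $\gamma_0=0$, and let $\gamma_1,\gamma_2,\dots$ be independent and uniformly distributed in the unit ball of $\mathbb R^N$. Put $\gamma(r)=0$ for $r\le0$, and

$$\gamma(j+r)=(1-\chi(r))\gamma_j+\chi(r)\gamma_{j+1},\qquad0\le r\le1.$$

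Choose a smooth function $\omega\ge0$ on $[0,\infty)$ that equals $r/2$ near 0 and is constant for $r\ge1/64$. Add to every objective the function

$$V(s,y)=\varepsilon^3\,\omega\big(|y/\varepsilon-\gamma(s/\varepsilon)|^2\big),\qquad y\in\mathbb R^N.$$

Its derivatives of orders 1 to 3 are bounded independently of $\varepsilon$ and $N$.

Lift the arc by setting $y=\varepsilon\gamma(s/\varepsilon)$. There $V$ and $\nabla V$ vanish, so the lifted points are candidates. Since $V\ge0$, a point that dominates a lifted point, or improves its weighted sum, projects to a point that does the same in the model. This proves (a).

On the arc, the Hessian form of $V$ is $\varepsilon|v_y-\gamma'v_s|^2$. After a shear that is bounded and has a bounded inverse, $H$ becomes $\operatorname{diag}(H,\varepsilon I)$, while $f'v_x$ is unchanged. Thus (B1) and (B2) persist, and we normalize as above. The initial point and tangent do not depend on the $\gamma_j$.

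Call the $i$th query *lucky* if its coordinates satisfy

$$s/\varepsilon>2i-1,\qquad|y/\varepsilon-\gamma(s/\varepsilon)|\le1/8.$$

Consider a modified oracle that replaces $V$ by the constant $\varepsilon^3\omega(1)$ whenever the $i$th query has $s/\varepsilon>2i-1$. Its $i$th answer uses only $\gamma_0,\dots,\gamma_{2i}$. The true and modified runs agree until the first lucky query.

In the modified run, the $i$th query is independent of all $\gamma_j$ with $j\ge2i-1$. If $s/\varepsilon>2i-1$, then $\gamma(s/\varepsilon)$ is a convex combination of two of these vectors, one of which has weight at least $1/2$. Given the other, luck confines that vector to a ball of radius $1/4$. Hence some query is lucky with probability at most $Q4^{-N}$.

Finally, $S/\varepsilon>2Q$ and $\gamma'$ is bounded. For small $c$, any of the first $Q$ queries that lies within $\sigma$ of the end is therefore lucky. This proves (b). □

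## 4. Extremal Problems

In this section, primes on functions of $s$ denote $d/ds$. Two observations are used in the first two examples, where $\varepsilon$ is small.

First, domination forces $\phi(\tilde x)-\phi(x)\le-2|z(\tilde x)-z(x)|$, with the two differences not both zero. Therefore $\tilde x$ does not dominate $x$ if

$$\phi(\tilde x)-\phi(x)\ge-\tfrac32|z(\tilde x)-z(x)|. \tag{9}$$

Second, let $0<B\le1$ and $b=\varepsilon+B\chi$, and let $\tau$ satisfy $\tau'=\pm\varepsilon/b$ and $|\tau|\le1$ on an interval. Then

$$b\text{ and }\tau b\text{ have }C^3\text{ norm }O(1)\text{ there},\qquad\int_0^1\frac{\varepsilon}{b}\lesssim\Big(\frac\varepsilon B\Big)^{1/4}. \tag{10}$$

Indeed, $(\tau b)'=\pm\varepsilon+\tau b'$ and $|\tau'|\le1$. Also $|\tau''b'|=\varepsilon b'^2/b^2\lesssim1$, because $\chi'^2\lesssim\chi$. The integral bound follows from $\chi(r)\gtrsim r^4$ on $[0,1]$.

**Example 4.1. Locally Efficient Arc.** We construct an unconstrained model of type (L) and size $S\asymp\varepsilon^{-3}$, in variables $(s,x)\in\mathbb R\times\mathbb R^2$. It alternates between *turns*, where $t$ drops by about 2 while $z$ gains only $2\varepsilon^2$, and *bridges* of length $\asymp1/\varepsilon$, where $t$ recovers.

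*The turn.* Let $K$ be smooth, even, and convex, with $K'(r)=r$ for $|r|\le1/2$ and $K'(r)=1$ for $r\ge2$. For $|s|\le1/8$, put

$$z=\frac{x_1^2-x_2^2}{2},\qquad\phi=\phi_0(x)-sz+\varepsilon^3K(s/\varepsilon),\qquad\phi_0=\frac{|x|^2}{2}-\varepsilon^2(x_1+x_2).$$

For $|\theta|<1$, the function $\phi_0+\theta z$ has Hessian $D=\operatorname{diag}(d_1,d_2)$, where $d_1=1+\theta$ and $d_2=1-\theta$. Its minimizer is $x=\varepsilon^2(d_1^{-1},d_2^{-1})$. Define $\theta(s)$ by requiring that, at this minimizer,

$$z=\tfrac12\varepsilon^4(d_1^{-2}-d_2^{-2})=\varepsilon^2K'(s/\varepsilon). \tag{11}$$

The middle expression is a decreasing diffeomorphism from $(-1,1)$ onto $\mathbb R$, so $\theta(s)$ is smooth. With $t=s+\theta(s)$, we obtain an arc of candidates.

Compare a point of this arc with any point $(\tilde s,\tilde x)$ with $|\tilde s|\le1/8$. The minimality of $x$ and the convexity of $K$ give

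$$\tilde\phi-\phi\ge-(\theta+\tilde s)(\tilde z-z).$$

By (9), the arc is locally efficient for $|s|<1/8$.

To verify (B2), put $a=(x_1,-x_2)$. The entries of $(Hv,w\cdot v)$ are

$$\varepsilon K''v_s-a\cdot v_x,\qquad Dv_x-av_s,\qquad a\cdot v_x.$$

Let $r$ be the sum of their norms. By (11), $d_i\gtrsim\varepsilon$, so $|D^{-1}a|\lesssim1$. Eliminating $v_x$ gives

$$(\varepsilon K''+a^TD^{-1}a)|v_s|\lesssim r,\qquad|v_x|\lesssim|v_s|+r/\varepsilon.$$

If $|s|\le\varepsilon/2$, then $K''=1$. Otherwise (11) forces $\min d_i\le\varepsilon$, and so $a^TD^{-1}a=\varepsilon^4\sum d_i^{-3}\ge\varepsilon$. In both cases, $r\gtrsim\varepsilon|v|$.

For $2\varepsilon\le\pm s\le1/8$, we have $\theta=\mp\theta_*$ with $1-\theta_*\asymp\varepsilon$. On this part of the arc, $x,a,D$ take constant values $x^\pm,a^\pm,D^\pm$. With $\xi=x-x^\pm$, the objectives are

$$z=\pm\varepsilon^2+\zeta,\qquad\phi=\phi_*+\tfrac12\xi^TD^\pm\xi-(s\mp\theta_*)\zeta,\qquad\zeta=a^\pm\cdot\xi+\tfrac12(\xi_1^2-\xi_2^2). \tag{12}$$

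By symmetry, the constant $\phi_*$ is the same for both signs. The vectors $a^\pm$ lie in the same quadrant and have norm $\asymp\varepsilon$. Also, $D^\pm a^\pm=\varepsilon^2(1,-1)$.

*The bridge.* Put

$$b(s)=\varepsilon+\chi(s-\tfrac14)\,\chi(\Pi-\tfrac14-s),\qquad\tau(s)=-\theta_*+\int_0^s\frac\varepsilon b.$$

Choose $\Pi$ so that $\tau(\Pi)=\theta_*$. By (10), $\Pi\asymp1/\varepsilon$. Define the following functions of $s$ by convex interpolation with a rescaled $\chi$, keeping them constant outside the stated intervals:

- $(D,\eta)$ passes from $(D^+,1)$ to $(\varepsilon I,0)$ on $[\frac18,\frac14]$, and from there to $(D^-,1)$ on $[\Pi-\frac14,\Pi-\frac18]$;
- $(\bar x,\bar a)$ passes from $(x^+,a^+)$ to $(x^-,a^-)$ on $[2,3]$.

For $2\varepsilon\le s\le\Pi-2\varepsilon$, set $a=b\bar a/\varepsilon$, $\xi=x-\bar x(s)$, and

$$z=\varepsilon^2+\zeta,\qquad\phi=\phi_*+\tfrac12\xi^TD\xi-\tau\zeta,\qquad\zeta=a\cdot\xi+\tfrac12\eta(\xi_1^2-\xi_2^2).$$

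By (12), this agrees with the turn for $s\le1/8$. For $s\ge\Pi-1/8$, it agrees with the turn translated by $\Pi$, with $z$ increased by $2\varepsilon^2$. The derivative bounds follow from (10), since $\eta=0$ wherever $b\ne\varepsilon$.

The arc continues as $\xi=0$, $t=\tau(s)$. It is locally efficient by (9), because $D$ is positive definite and $|\tau|<1$.

The change to the coordinates $(s,\xi)$ is a bounded shear. In these coordinates, $(Hv,w\cdot v)$ contains the entries

$$Dv_\xi-\tau'av_s,\qquad a\cdot v_\xi.$$

Let $r$ be the sum of their norms, and put $\hat a=a/|a|$. By construction,

$$|a|\gtrsim\varepsilon,\qquad\tau'|a|\asymp\varepsilon,\qquad D\succeq c\varepsilon I,\qquad|D\hat a|\lesssim\varepsilon.$$

Write $v_\xi=\vartheta\hat a+v_\perp$ with $v_\perp\perp a$. Then $|\vartheta|\lesssim r/\varepsilon$, and hence $|Dv_\perp-\tau'av_s|\lesssim r$. The scalar product with $v_\perp$ gives $|v_\perp|\lesssim r/\varepsilon$. The scalar product with $\hat a$ then gives $|v_s|\lesssim r/\varepsilon$. This proves (B2).

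Finally, extend the objectives by

$$\phi(s+\Pi,x)=\phi(s,x),\qquad z(s+\Pi,x)=z(s,x)+2\varepsilon^2.$$

Over $\lceil\varepsilon^{-2}\rceil$ periods they change by $O(1)$, and $S\asymp\varepsilon^{-3}$.

**Example 4.2. Globally Efficient Arc.** We construct a model of type (G) with one constraint and size $S\gtrsim\varepsilon^{-2}\sqrt{\log(1/\varepsilon)}$. To saturate the Cauchy–Schwarz step of Theorem 2.2, its front has corners of equal size on many scales. This is a variant of the familiar construction of Lipschitz graphs from stopped sums of small tents.

*A polygon.* Let $1/\varepsilon$ be a large integer, and put

$$J=\lfloor\tfrac14\log_8(1/\varepsilon)\rfloor,\qquad T=\frac1{2\sqrt J},\qquad P_j=8^{-j}\varepsilon.$$

Then $P_J\ge\varepsilon^{5/4}$. Let $\psi$ be the 1-periodic function equal to $\max\{0,\frac14-|r-\frac12|\}$ on $[0,1]$. Divide $[0,1]$ into cells of length $P_j$, called cells of level $j$.

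Start with $\Phi_0=0$ on $\mathbb R$. Inductively, $\Phi_j$ is affine on each cell of level $j$. Call the cell *active* if the slope there has modulus at most $1/2$. Obtain $\Phi_{j+1}$ by adding $TP_j\psi(\cdot/P_j)$ on the active cells. Put $\Phi=\Phi_J$.

All slopes have modulus at most $1/2+T\le1$. The increments $\Phi_{j+1}'-\Phi_j'$ are orthogonal in $L^2(0,1)$, so $\|\Phi_j'\|_2^2\le JT^2/2=1/8$. Hence at least half the cells of each level are active.

Each tent creates two convex corners with slope jump $T$ and one concave corner with slope jump $2T$. Later tents vanish near these corners. All corners are multiples of $2P_J$.

Let $z_0$ be the midpoint of an active cell of level $j<J$, and let $m_0$ be the slope of $\Phi_j$ there. We claim that

$$\Phi(z_0+\zeta)\le\Phi(z_0)+m_0\zeta-T|\zeta|/4,\qquad|\zeta|\le P_j/4. \tag{13}$$

The tent of level $j$ contributes $-T|\zeta|$ to the increment. Later tents contribute at most $T\sum_{i>j}P_i\psi(\zeta/P_i)$. The terms with $P_i\ge4|\zeta|$ vanish. The first remaining term is at most $|\zeta|/2$, since $\psi(r)\le|r|/2$. The others sum to at most $|\zeta|/7$, since $\psi\le1/4$. This proves (13).

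*Traversing the polygon.* We define a position $Z(s)$, a weight $\tau(s)$, and a width $b(s)$, starting from $Z=0$ at $s=0$. Put $\rho=\varepsilon^{1/3}$.

Away from corners, let $Z'=\varepsilon$, $b=0$, and $\tau=-\Phi'(Z)$.

At a convex corner, keep $Z'=\varepsilon$ and $b=0$. Let $\tau$ decrease by $T$, following a rescaled $\chi$, on an $s$-interval of length $\rho$ centered at the corner.

At a concave corner $z_0$ of level $j$, use a translated parameter $s$ with $Z(0)=z_0$ and $\tau(0)=-m_0$. Put

$$B=8^{-j-1}\ge\varepsilon^{1/4},\qquad r=\frac{TB}{10\varepsilon}+1-|s|,\qquad\tilde r=\frac{r+\theta}\rho,$$

where $\theta\ge0$ is chosen below. On the interval $\tilde r\ge-3$, define

$$b=\varepsilon\chi(\tilde r+3)+B\chi(r),\qquad\tau'=\frac{\varepsilon\chi(\tilde r+2)}{\varepsilon+B\chi(r)},\qquad Z'=\varepsilon\big(1-\chi(\tilde r+1)\big).$$

By (10), the increase of $\tau$ over each half of this interval is $T/10+\theta+o(T)$. Choose $\theta\in(0,T)$ to make it exactly $T$, so that $\tau$ matches the adjacent edges. For small $\varepsilon$, we also have

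$$b>\varepsilon\ \Longrightarrow\ Z=z_0\ \text{ and }\ |\tau+m_0|\le T/8. \tag{14}$$

Return to the global parameter, and let $Y(s)=-\int_0^s\tau Z'$. Since $|\tau|\le1$, the relation $\Psi(Z(s))=Y(s)$ defines a 1-Lipschitz function $\Psi$ on $\mathbb R$.

About the center of each corner piece, $Z'$ is even and the increment of $\tau$ is odd. Moreover, $Z$ changes by only $O(\varepsilon^{4/3})$ on that piece. Hence $\Psi=\Phi$ outside the $O(\varepsilon^{4/3})$-neighborhoods of the corners, and

$$|\Psi-\Phi|\lesssim\varepsilon^{4/3}=o(TP_J). \tag{15}$$

Within distance $P_J$ of a concave corner, $\Psi$ is concave, with supergradient $-\tau(s)$ at $Z(s)$.

*The problem.* In the variables $(s,q,p)$, put

$$z=Z(s)+b(s)q,\qquad\phi=Y(s)-\tau(s)b(s)q+\frac{\varepsilon q^2}{2},\qquad h=\frac{p^2+q^2-\varepsilon^2}{2}.$$

The arc is given by $q=0$, $p=\varepsilon$, $\lambda=0$, $t=\tau(s)$, and it ends where $Z=1$. The $\mu_i$ vanish there because $f$ does not depend on $p$. The derivative bounds follow from (10) and $\varepsilon/\rho^3=1$.

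For (B2), note that $H$ splits into an $(s,q)$-block and the $(p,\lambda)$-block $\begin{pmatrix}0&\varepsilon\\\varepsilon&0\end{pmatrix}$. The $q$-entry of $Hv$ and the number $w\cdot v$ form the vector

$$\begin{pmatrix}-b\tau'&\varepsilon\\Z'&b\end{pmatrix}\begin{pmatrix}v_s\\v_q\end{pmatrix}.$$

Always $0\le b\tau'\le\varepsilon$, so this matrix has norm $O(b+\varepsilon)$. At each point, either $Z'=\varepsilon$ and $b\le\varepsilon$, or $b\tau'=\varepsilon$ and $b\ge\varepsilon$. The modulus of the determinant is therefore

$$b^2\tau'+\varepsilon Z'\ge\varepsilon(b+\varepsilon)/2.$$

Thus the smallest singular value is $\gtrsim\varepsilon$, which proves (B2).

For global efficiency, take any feasible point and put $\zeta=b(s)q$, so that $|\zeta|\le\varepsilon b(s)$. We claim that

$$\Psi(Z+\zeta)\le Y-\tau\zeta. \tag{16}$$

This is trivial if $b=0$. Otherwise, $s$ belongs to a concave corner of some level $j$. If $|\zeta|\le P_J/2$, then (16) follows from concavity. If $|\zeta|>P_J/2$, then $b>\varepsilon$ and $|\zeta|\le\varepsilon^2+P_j/8\le P_j/4$. In this case, (13)–(15) give

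$$\Psi(z_0+\zeta)-\Psi(z_0)\le m_0\zeta-T|\zeta|/4+o(TP_J)\le-\tau\zeta.$$

By (16), every feasible point satisfies $\phi\ge\Psi(z)$, with equality on the arc. Since $\Psi$ is 1-Lipschitz, (9) shows that the arc is of type (G).

Level $j$ has at least $1/(2P_j)$ concave corners. Each takes an $s$-interval of length at least $TB/(5\varepsilon)$, and $B/P_j=1/(8\varepsilon)$. Consequently,

$$S\ge\frac{JT}{80\varepsilon^2}\asymp\varepsilon^{-2}\sqrt{\log(1/\varepsilon)}.$$

**Theorem 4.1.** Let $k=2$. As $\sigma\to0$, the suprema of the lengths of $\sigma$-regular arcs of types (W), (G), (L) are of the respective orders

$$\sigma^{-1},\qquad\sigma^{-2}\sqrt{\log(1/\sigma)},\qquad\sigma^{-3}.$$

The costs of the three classes are of the respective orders

$$\sigma^{-2},\qquad\sigma^{-3}\sqrt{\log(1/\sigma)},\qquad\sigma^{-4}.$$

The upper bounds are uniform in $n$ and $m$. The lower bounds hold with $n\le3$ for length and with $n=O(\log(1/\sigma))$ for cost. They use $m=0$ for (W) and (L), and $m=1$ for (G).

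**Proof.** The upper bounds follow from Theorems 2.1, 2.2, and 3.1. For type (W), a model of size $1/\varepsilon$ is

$$z=\varepsilon s,\qquad\phi=\varepsilon^2s^2/2,\qquad t=-\varepsilon s,\qquad 0\le s\le1/\varepsilon.$$

For the other types, use Examples 4.2 and 4.1. Choosing $\varepsilon\asymp\sigma$ with $\sigma\le c\varepsilon$ gives the length bounds.

Now apply Theorem 3.2 with the least $N$ such that $4^N\ge S/\varepsilon$. With fewer than $S/(2\varepsilon)$ queries, any algorithm succeeds with probability below $1/2$ on the random problem, and hence on some realization of it. □

**Remark 4.1.** In objective space, the arcs of Examples 4.1 and 4.2 have bounded length. The number of points in a homogeneous discretization of the front therefore does not control the work needed to follow them. Both arcs contain long pieces on which $f$ is constant, as the definition of efficiency and the rank condition permit.

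**Remark 4.2.** The constraint in Example 4.2 expresses $|q|\le\varepsilon$ through a slack variable. We have not determined the exact order for unconstrained arcs of type (G).

The upper bounds rest on the monotonicity of $z$, which has no analogue for more objectives.

**Theorem 4.2.** For each $k\ge3$, there is $\sigma_k>0$ with the following property. Let $n\ge2$, and let an algorithm make fewer than $4^{n-1}/2$ queries. Then there is an unconstrained problem in $n$ variables, with a $\sigma_k$-regular arc of both types (W) and (G), on which the algorithm reaches the end with probability below $1/2$. This holds even if the algorithm is told the final value of $f$.

**Proof.** Choose orthonormal vectors $e_1,e_2\in\mathbb R^k$ orthogonal to $\mathbf 1$. Put $S=4^{n-1}$ and

$$f(s)=(1+s/S)(e_1\cos s+e_2\sin s),\qquad\alpha=\mathbf 1/k.$$

The front is a spiral in the plane spanned by $e_1$ and $e_2$. Since $g_\alpha\equiv0$, every point minimizes $g_\alpha$ and is globally efficient. On $[0,S]$ we have $|f'|\ge1$, and the derivatives are bounded on $[-1,S+1]$ independently of $S$. This is a model of scale 1 and size $S$. Apply Theorem 3.2 with $N=n-1$. □
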